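\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Absence of Zeno solutions is undecidable\\ for control systems with partial reset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For reset control systems with a strictly proper plant and the zero-crossing resetting law, it has been stated that Zeno solutions never occur, and that an invariant subspace test decides whether every initial condition has a solution on $[0,\infty)$. It is shown here that, for general partial reset compensators, this statement is false and no algorithmic test can replace it. Fix any first order plant and any compensator transfer function of order at least an absolute constant, both with rational coefficients, and let there be no exogenous inputs. Given a minimal rational realization of the compensator and the number of its reset states, it is $\Pi^0_2$-hard to decide whether the loop is free of Zeno solutions. Yet all these loops have well-posed reset instants, and their base systems are similar to one another. The same lower bound holds for any fixed plant of relative degree one and any fixed exosystems with rational data, if the compensator may cancel plant dynamics. For full reset and right reset compensators, the absence of Zeno solutions is confirmed by a direct proof.
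\end{abstract}

\begin{IEEEkeywords}
Reset control systems, impulsive dynamical systems, Zeno solutions, undecidability.
\end{IEEEkeywords}

\section{INTRODUCTION}

A reset compensator is a linear compensator in which some states are set to zero when the error vanishes. The idea began with the integrator of Clegg \cite{clegg} and the first order element of Horowitz and Rosenbaum \cite{horowitz}, and it was later extended to compensators of any order \cite{beker}. Since a reset leaves the error at zero, the state is not moved away from the surface that triggers resets. It is therefore necessary to ask whether reset instants can accumulate in finite time, giving a Zeno solution.

Ba\~nos, Mulero, Barreiro and Dav\'o \cite{source} study this question for impulsive dynamical systems without time regularization. They prove that the reset instants are well defined and distinct exactly when a certain subspace is invariant \cite[Prop.~III.2]{source}. For strictly proper plants, they go on to state that the same condition is equivalent to existence and uniqueness of solutions on $[0,\infty)$, so that there are no Zeno solutions \cite[Prop.~III.3]{source}. This second statement relies on a bound for the length of decreasing sequences of reset intervals, quoted from \cite{banosmulero,book} and used again in \cite[Prop.~3.1]{zerocrossing}. Other works add hypotheses. In \cite{dastjerdi} a stability condition is combined with a triangular compensator or an assumed dwell time, and in \cite{clark} linear systems with an invertible jump map are considered.

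Negative results are known for richer models. Asarin and Maler \cite{asarin} compress infinite computations into finite time with piecewise constant vector fields. Miller \cite{miller} proves that the existence of a Zeno run is $\Sigma^1_1$-complete for semi-linear hybrid automata; this is the closest earlier lower bound known to the author. Properties that concern all initial conditions are shown to be undecidable for piecewise affine maps in \cite{blondel}. In these models a program can be stored in many locations or regions, each with its own dynamics. A reset control system is deterministic, and has only one linear vector field, one triggering hyperplane and one coordinate projection. To the author's knowledge, no lower bound for its Zeno problem has been published.

This work determines that the existence criterion of \cite{source} has no algorithmic version for general partial reset. All data of decision problems are rational. The contributions are:

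\begin{itemize}
\item There is an absolute constant $n_0$ with the following property. For any fixed first order plant, and any fixed compensator transfer function of order at least $n_0$, it is $\Pi^0_2$-hard to decide which minimal realizations with partial reset give an unforced loop without Zeno solutions (Prop.~IV.1). All these loops pass the test of \cite{source}. In particular, neither the presence nor the absence of Zeno solutions has a complete system of checkable certificates.
\item The same lower bound holds for any fixed plant of relative degree one and any fixed exosystems, with compensators of fixed order that may cancel plant dynamics (Prop.~IV.2).
\item Two elementary facts complete the picture. A fourth order loop already contradicts \cite[Prop.~III.3]{source} (Example~II.1), while its conclusion is true for full reset and right reset compensators with any strictly proper plant (Prop.~II.1).
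\end{itemize}

The difficulty is that all real initial conditions are allowed. It is useless to simulate a machine and to start a Zeno motion when it halts, since that motion could be started directly. The computation has to take place in the accumulating reset intervals themselves, and every other way of accumulating has to be excluded.

Section II gives the model and the two elementary facts. In Section III, a computation is encoded in a summable sequence of intervals. Section IV realizes this construction as a feedback loop and proves the main results. The material on counter machines is in the Appendix.

\section{Reset control systems and Zeno solutions}

\subsection{Notation and Background}

The set $\N$ includes $0$, and $\mathcal N(\cdot)$ denotes a null space. For a positive summable sequence $(a_k)$, an index $k$ is a {\em record} if $a_k\ge a_l$ for all $l\ge k$. There are infinitely many records, and if $k<k'$ are consecutive records then $a_{k'}=\max_{l>k}a_l$.

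A set $\cS\subset\N$ is $\Sigma^0_2$ if there is a program $U$ such that $\nu\in\cS$ if and only if, for some $j\in\N$, $U$ does not halt on $(\nu,j)$. The complements of these sets are the $\Pi^0_2$ sets. A problem is $\Pi^0_2$-{\em hard} if every $\Pi^0_2$ set reduces to it by a computable map. In that case no algorithm can enumerate its positive instances, or its negative ones \cite{rogers}. Throughout, $\cS$ is a fixed $\Sigma^0_2$-complete set, so that its complement is $\Pi^0_2$-hard.

The Poincar\'e--Miranda theorem \cite{kulpa} will be used in the following form. Continuous real functions $f_0,\dots,f_j$ of $\theta\in[0,1]^{j+1}$ have a common zero if each $f_k$ is negative on the face $\theta_k=0$ and positive on the face $\theta_k=1$.

\subsection{Reset control systems}

The model is that of \cite{source}. The plant and the base compensator are
\begin{equation}
\dot\x_p=A_p\x_p+B_pu,\quad y=C_p\x_p,\qquad
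\dot\x_r=A_r\x_r+B_re,\quad v=C_r\x_r+D_re,
\end{equation}
with scalar signals $e=r-y$ and $u=v+d$. The inputs $r,d$ are generated by autonomous linear exosystems; the loop is {\em unforced} if these are absent. When $e=0$, the last $n_\rho$ of the $n_r$ compensator states are set to zero. Let $\x\in\R^n$ collect the exosystem, plant and compensator states. Then $e=C\x$ and
\begin{equation}
\begin{cases}\dot\x(t)=A\x(t),&\x(t)\notin\mathcal M,\\ \x(t^+)=A_R\x(t),&\x(t)\in\mathcal M,\end{cases}
\qquad \mathcal M=\mathcal N(C)\setminus\mathcal N(I-A_R),
\end{equation}
where $A_R=\mathrm{diag}(I_{n-n_\rho},O)$. Since resets do not increase the norm, solutions are bounded on bounded time intervals. The compensator is {\em full reset} if $n_\rho=n_r$, and {\em partial reset} otherwise. It is {\em right reset} if the block of $A_r$ through which non-reset states drive reset states is zero.

{\bf Definition II.1}: {\em The reset instants are well-posed if, for every $\x$, the set $\{\tau\ge0:e^{A\tau}\x\in\mathcal M\}$ is empty or has a least element. A solution is Zeno if its reset instants $t_1<t_2<\cdots$ form an infinite sequence with a finite limit $t_\infty$. A system is Zeno-free if no initial condition produces a Zeno solution.}

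As in \cite{source}, a Zeno solution is defined only on $[0,t_\infty)$. Hence a system with well-posed reset instants has all its solutions defined on $[0,\infty)$ exactly when it is Zeno-free.

Let $\mathcal F_{RU}$ be the intersection of $\mathcal N(I-A_R)$ with the unobservable subspace of $(A,C)$. By \cite[Prop.~III.2]{source}, the reset instants are well-posed if and only if $\mathcal F_{RU}$ is $A$-invariant. Only sufficiency will be used. It applies, in particular, when $(A,C)$ is observable.

{\em Example II.1 (a Zeno solution with well-posed reset instants)}: Take the unforced loop with $\dot y=v$ and
\[
\dot x_1=0,\qquad \dot x_2=-x_1,\qquad \dot x_3=x_1,\qquad v=3x_3-x_2,
\]
where only $x_3$ is reset. Since $\dot e=x_2-3x_3$ and $\ddot e=-4x_1$, one has $\mathcal F_{RU}=\{\mathbf 0\}$. From $(e,x_1,x_2,x_3)=(0,1,a,0)$ with $a>0$, the error is $a\tau-2\tau^2$. A reset occurs at $\tau=a/2$ and leads to $(0,1,a/2,0)$. For $a=1$ this gives $t_k=1-2^{-k}$, as for a bouncing ball. Thus both \cite[Prop.~III.3]{source} and the bound on decreasing reset intervals used in its proof fail for general partial reset.

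\subsection{Full reset and right reset compensation}

These compensators give well-posed reset instants by \cite[Prop.~III.4]{source}. The following argument does not use the bound on decreasing intervals.

{\bf Proposition II.1}: {\em A reset control system with a full reset or right reset compensator is Zeno-free.}

{\bf Proof}: Split $\x=(\bar\x,\x_\rho)$ into non-reset and reset states. Between resets, $\dot{\bar\x}=\bar A\bar\x+\bar B\x_\rho$, $e=\bar C\bar\x$, and $\dot\x_\rho=A_{22}\x_\rho+B_2e$, for suitable matrices. Along a Zeno solution, $\bar\x$ has a limit $\bar\x_\infty$ at $t_\infty$. Put
\[
\varphi(t)=\bar Ce^{\bar A(t-t_\infty)}\bar\x_\infty,\qquad a_k=\sup_{[t_k,t_\infty)}|e|,\qquad s_k=t_\infty-t_k .
\]
After $t_k$ one has $\x_\rho=O(s_ka_k)$, and hence $e-\varphi=O(s_k^2a_k)$. Since $e(t_k)=0$, it follows that $\varphi(t_k)=O(s_k^2a_k)$. The function $\varphi$ is analytic and vanishes at $t_\infty$, so $|\varphi|$ is nonincreasing just before $t_\infty$. Thus $a_k=O(s_k^2a_k)$, and $a_k=0$ for large $k$. Then $\x_\rho$ stays zero and no further reset occurs, a contradiction. $\Box$

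\section{Computation by accumulating reset intervals}

This Section works with the map from one after-reset state to the next, leaving the feedback structure for Section IV.

{\bf Definition III.1 (return system)}: {\em A return system is a pair of real analytic functions $M:\R\to\R^{n_z\times n_z}$ and $m:\R\to\R^{1\times n_z}$ with $M(0)=I$. A summable orbit consists of vectors $\z_k\ne\mathbf 0$ and numbers $\Delta_k>0$, $k\in\N$, such that
\begin{equation}\label{orbit}
\z_{k+1}=M(\Delta_k)\z_k,\qquad m(\Delta_k)\z_k=0,\qquad \textstyle\sum_k\Delta_k<\infty .
\end{equation}
It is proper if, for every $k$, $m(\tau)\z_k<0$ on $(0,\Delta_k)$ and $m'(\Delta_k)\z_k>0$.}

For each $\nu\in\N$, a return system will be built that has a summable orbit exactly when $\nu\in\cS$. All dimensions, degree bounds and exponents will be independent of $\nu$. Positive constants $c$, and the constants in $O(\cdot)$, may depend on $\nu$ and on the system.

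\subsection{A polynomial test on power sums}

For a polynomial $g$ in $L$ variables and a sequence $\xi$, write $g[\xi]_k=g(\xi_k,\dots,\xi_{k+L-1})$.

{\bf Proposition III.1}: {\em There are integers $L,\gamma$ and polynomials $g_\nu\in\Z[\xi_0,\dots,\xi_{L-1}]$, computable from $\nu$, nonnegative on $\R^L$ and of degree at most $\gamma$, such that:
\begin{itemize}
\item[i)] If a real sequence satisfies $g_\nu[\xi]_k=O(2^{-k})$, then $\nu\in\cS$.
\item[ii)] If $\nu\in\cS$, there is a sequence with $1\le\bar\xi_k=O(k+1)$ and $g_\nu[\bar\xi]_k=0$ for all $k$. Moreover, for some $c>0$, $g_\nu[\bar\xi+\eta]_k\ge c\eta_k^2$ whenever $0\le\eta_k\le c/(k+1)$ and $0\le\eta_{k+j}\le c\eta_k/(k+1)$ for $1\le j<L$.
\end{itemize}}

{\bf Proof}: See the Appendix. $\Box$

The sequence $\xi$ will be stored in the deviations from repeated squaring. If $\nu\in\cS$, then for $\ep_0>0$ and $\theta\in[0,1]^\N$ define the {\em trial sequence}
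\begin{equation}\label{trial}
\xi_k=\bar\xi_k+\theta_k\ep_k^{1/3},\qquad \ep_{k+1}=\ep_k^2(1+\ep_k\xi_k).
\end{equation}
For small $\ep_0$, induction gives
\begin{equation}\label{trialbounds}
\ep_k^2\le\ep_{k+1}\le2\ep_k^2,\qquad 2\ep_{k+i}\le(2\ep_k)^{2^i},\qquad k+1=O(|\log\ep_k|),
\end{equation}
and therefore, for each fixed $j$,
\begin{equation}\label{tube}
\ep_{k+j}=\ep_k^{2^j}\bigl(1+O(\ep_k|\log\ep_k|)\bigr).
\end{equation}
All estimates on trial sequences refer to $\ep_0\to0$, and are uniform in $k$ and $\theta$.

{\bf Proposition III.2}: {\em There are positive integers $J,T$, an odd integer $\mu$, and polynomials $G_\nu\in\Z[\ep,Y_1,\dots,Y_J]$, computable from $\nu$ and of degree at most $\mu$, with the following properties. For a positive summable sequence $(\ep_k)$, let $\y_k=(\sum_{l\ge k}\ep_l^i)_{i=1}^J$.
\begin{itemize}
\item[i)] If $G_\nu(\ep_k,\y_k)\le2\ep_k^T$ at all sufficiently large records $k$, then $\nu\in\cS$.
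\item[ii)] If $\nu\in\cS$ and $\ep_0$ is small enough, every trial sequence satisfies $G_\nu(\ep_k,\y_k)\le\frac12\ep_k^T$ when $\theta_k=0$, and $G_\nu(\ep_k,\y_k)\ge2\ep_k^T$ when $\theta_k=1$.
\end{itemize}}

{\bf Proof}: The expression
\[
H(y_0,\dots,y_L)=\prod_{0\le i<j\le L}(y_i-y_j)^2\;(y_0\cdots y_{L-1})^{3\gamma}\;
g_\nu\Bigl(\frac{y_1-y_0^2}{y_0^3},\dots,\frac{y_L-y_{L-1}^2}{y_{L-1}^3}\Bigr)
\]
is a polynomial, and it is nonnegative for positive arguments. If $y_j\sim\ep^{2^j}$ as $\ep\to0$, the factor in front of $g_\nu$ is asymptotic to $\ep^h$, where $h=\sum_{0\le i<j\le L}2^{i+1}+3\gamma(2^L-1)$. Put
\[
w(i_1,\dots,i_L)=\sum_{j=1}^L(L+1-j)2^{i_j},\qquad w_0=w(1,\dots,L),
\]
\[
b=h+2,\qquad T_0=h+bw_0+1,\qquad T=9T_0,\qquad \hat H=H\prod_{j=1}^Ly_j^{b(L+1-j)}.
\]
Obtain $\hat G$ from $\hat H$ by replacing each monomial $y_0^{i_0}y_1^{i_1}\cdots y_L^{i_L}$ by $\ep^{i_0}Y_{i_1}\cdots Y_{i_L}$; note that $i_1,\dots,i_L\ge1$. Then
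\begin{equation}\label{multisum}
\hat G(\ep_k,\y_k)=\sum_{l_1,\dots,l_L\ge k}\hat H(\ep_k,\ep_{l_1},\dots,\ep_{l_L})
\end{equation}
is a sum of nonnegative terms. Define
\begin{equation}\label{G}
G_\nu=\bigl[\ep^2(Y_1-\ep-\ep^2)\bigr]^{2T_0}+\bigl[Y_2-\ep^2-\ep^4\bigr]^{2T_0}+\ep^{8T_0}\hat G ,
\end{equation}
and choose $J$ and the odd number $\mu$ large enough in terms of $L$ and $\gamma$.

{\em i)} At large records, both brackets in \eqref{G} are $O(\ep_k^{9/2})$. Hence $\sum_{l>k}\ep_l\sim\ep_k^2$ and $\sum_{l>k}\ep_l^2\sim\ep_k^4$. The number $\max_{l>k}\ep_l$ is at most the first sum, and at least the second divided by the first. It is thus asymptotic to $\ep_k^2$.

Let $k_0<k_1<\cdots$ be the records, and put $a_i=\ep_{k_i}$ and $\xi_i=(a_{i+1}-a_i^2)/a_i^3$. It has been shown that $a_{i+1}\sim a_i^2$. In \eqref{multisum} with $k=k_i$, keep only the term $l_j=k_{i+j}$. This gives
\[
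(1+o(1))\,a_i^{T-1}g_\nu[\xi]_i\le2a_i^T .
\]
Thus $g_\nu[\xi]_i=O(a_i)=O(2^{-i})$, and Prop.~III.1 gives $\nu\in\cS$.

{\em ii)} Write $\ep=\ep_k$. Both brackets in \eqref{G} are $O(\ep^5|\log\ep|)$, so they contribute $o(\ep^T)$. In \eqref{multisum}, write $l_j=k+i_j$. A term vanishes unless $i_1,\dots,i_L$ are positive and distinct. For such indices, the identity $w=\sum_{j=1}^L(2^{i_1}+\dots+2^{i_j})$ shows that $w\ge w_0+1$, except for $(1,\dots,L)$. Each term is $O((2\ep)^{bw})$ by \eqref{trialbounds}, and at most $w^L$ tuples have a given value $w$. So the terms other than $(1,\dots,L)$ add up to $O(\ep^{bw_0+b})=O(\ep^{T_0+1})$. Therefore
\[
G_\nu(\ep,\y_k)=(1+o(1))\,\ep^{T-1}g_\nu[\xi]_k+o(\ep^T).
\]
If $\theta_k=0$, then $(\xi_k,\dots,\xi_{k+L-1})$ is within $O(\ep^{2/3})$ of a zero of $g_\nu$. The gradient vanishes at that zero because $g_\nu\ge0$, and nearby the second derivatives are $O(|\log\ep|^\gamma)$. Hence $g_\nu[\xi]_k=o(\ep)$. If $\theta_k=1$, then Prop.~III.1 gives $g_\nu[\xi]_k\ge c\ep^{2/3}$. Both bounds follow. $\Box$

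\subsection{Construction of the return system}

The test $G_\nu$ is nonlinear in the power sums. It will be made linear by using linear functionals on polynomials as states, as in Carleman linearization. This introduces states that are not evaluations at a point, and these might produce summable orbits of their own. To prevent it, a term is added that is negligible on trial sequences, but is unbounded along any sequence of states with a wrong limit.

Let
\[
\Psi(\tau,y)=\prod_{j=1}^T\bigl(y-\tau^{2^j}\bigr)^{2T}.
\]
The polynomial $(\tau-y)\Psi$ has degree $\kappa=2T^2+1$ in $y$. It is monic in $\tau$, of some degree $\delta\ge\kappa$. Put
\[
\sigma_i=(\mu\delta+1)\bigl((\mu+1)^{i-1}-1\bigr)\quad(1\le i\le J),\qquad \alpha=\mu(\sigma_J+\delta)+1,
\]
so that $\sigma_1=0$ and $\alpha>\kappa$. Define
\begin{equation}\label{K}
K(\tau,y)=\tau^{-\alpha}(\tau-y)\Psi(\tau,y)\sum_{i=1}^J\tau^{\sigma_i}y^{i\alpha}.
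\end{equation}
For $0<y\le\tau\le1$ one has $0\le\Psi\le1$ and
\begin{equation}\label{Kbound}
0\le K(\tau,y)\le J\tau(y/\tau)^\alpha\Psi(\tau,y)\le Jy\Psi(\tau,y),
\end{equation}
whereas $K(\tau,y)\le0$ for $y\ge\tau>0$.

Let $\mathbf u(y)=(y,y^2,\dots,y^{J\alpha+\kappa})$, and let $X$ be a vector of as many indeterminates. Identify $Y_i$ with $X_{i\alpha}$. Let $\ell_\tau(X)$ be the linear form determined by $\ell_\tau(\mathbf u(y))=K(\tau,y)$; it is a Laurent polynomial in $\tau$. Finally, let $W\subset\R[X]$ be spanned by the coefficients of the powers of $\tau$ in $\ell_\tau^j$, for $0\le j\le\mu$.

{\bf Proposition III.3}: {\em The space $W$ is invariant under translations of $X$, and it contains all polynomials in $Y_1,\dots,Y_J$ of degree at most $\mu$. For $1\le j\le\mu$, the exponents of $\tau$ in $\ell_\tau^j$ lie between $-j\alpha$ and $-(j-1)\alpha-1$.}

{\bf Proof}: Invariance follows by expanding $\ell_\tau(X+\p)^j=(\ell_\tau(X)+\ell_\tau(\p))^j$ and comparing powers of $\tau$.

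By \eqref{K}, $\tau^\alpha\ell_\tau=\sum_i\tau^{\sigma_i}\ell_{i,\tau}$, where $\ell_{i,\tau}$ is a polynomial of degree $\delta$ in $\tau$ with leading coefficient $Y_i$. In the $j$th power of this sum, the term with multi-index $\beta$, $|\beta|=j$, has its exponents in $[\beta\cdot\sigma,\beta\cdot\sigma+j\delta]$. The numbers $\beta\cdot\sigma$ are distinct multiples of $\mu\delta+1$, by uniqueness of expansions in base $\mu+1$. So these ranges are disjoint, and the coefficient of $\tau^{\beta\cdot\sigma+j\delta}$ is a positive multiple of $Y^\beta$. The last assertion follows from $j(\sigma_J+\delta)\le\alpha-1$. $\Box$

Fix an integer $\omega\ge1$, and put $D=\mu\alpha+\omega$ and $N=D+\alpha T+\mu\kappa$. Let
\begin{equation}\label{F}
F_\nu(\tau,X)=(1+\ell_\tau(X))^\mu-1+G_\nu(\tau^\alpha,Y)-\tau^{\alpha T}.
\end{equation}
The state space is the dual of $W$, and $n_z=\dim W$. For a functional $\z$ and $\phi\in W$, define
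\begin{equation}\label{M0}
(M^0(\tau)\z)(\phi)=\z\bigl(\phi(X-\mathbf u(\tau))\bigr),\qquad m^0_\nu(\tau)\z=\tau^D\z\bigl(F_\nu(\tau,X)\bigr).
\end{equation}
These are well defined by Prop.~III.3. In the basis dual to a rational basis of $W$, both are polynomial in $\tau$ with computable rational coefficients. Moreover $M^0(0)=I$ and $m_\nu^0(\tau)=O(\tau^\omega)$.

\subsection{Existence of summable orbits}

Only finitely many Taylor coefficients of \eqref{M0} matter. This will allow the base system to be prescribed in Section IV.

{\bf Proposition III.4}: {\em Let $(M,m)$ be a return system with $M=M^0+O(\tau^N)$ and $m=m^0_\nu+O(\tau^N)$ as $\tau\to0$.
\begin{itemize}
\item[i)] If it has a summable orbit, then $\nu\in\cS$.
\item[ii)] If $\nu\in\cS$, then it has a proper summable orbit.
\end{itemize}}

{\bf Proof}: Let $(\Delta_k)$ be positive and summable. Put
\[
\ep_k=\Delta_k^\alpha,\qquad \p_k=\sum_{l\ge k}\mathbf u(\Delta_l),\qquad \Lambda_k(\tau)=\ell_\tau(\p_k)=\sum_{l\ge k}K(\tau,\Delta_l).
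\]
The $Y$-coordinates of $\p_k$ form the vector $\y_k$ of Prop.~III.2, and the sequences $(\Delta_k)$ and $(\ep_k)$ have the same records.

Since $M(\tau)=I+O(\tau)$, any solution of $\z_{k+1}=M(\Delta_k)\z_k$ has a limit $\z_\infty$. Once $\sum_{l\ge k}\Delta_l$ is below a fixed constant,
\begin{equation}\label{product}
\z_k=M(\Delta_k)^{-1}M(\Delta_{k+1})^{-1}\cdots\z_\infty ,
\end{equation}
where the infinite product is invertible. Conversely, \eqref{product} defines a solution for any $\z_\infty$.

With $M^0$ in place of $M$, the same formula gives the functional $\z_k^0(\phi)=\z_\infty(\phi(X+\p_k))$. Replacing the factors one at a time shows that $\z_k-\z^0_k=O(\sum_{l\ge k}\Delta_l^N)$, which is $O(\Delta_k^{N-1})$ at a record. Write
\begin{equation}\label{f}
f_k(\tau):=\tau^{-D}m(\tau)\z_k=\z_\infty\bigl(F_\nu(\tau,X+\p_k)\bigr)+\zeta_k(\tau),
\end{equation}
where $\zeta_k=\tau^{-D}[m\,(\z_k-\z_k^0)+(m-m^0_\nu)\z_k^0]$. The analytic functions $m$ and $m-m^0_\nu$ vanish at $0$ to orders at least $\omega$ and $N$. Hence, at a record and for $0<\tau\le\Delta_k$,
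\begin{equation}\label{zeta}
|\zeta_k(\tau)|+\tau|\zeta_k'(\tau)|=O\bigl((\Delta_k/\tau)^{\mu\alpha}\,\Delta_k^{\mu\kappa}\,\ep_k^T\bigr).
\end{equation}

{\em i)} For a summable orbit, \eqref{product} gives $\z_\infty\ne\mathbf 0$. Let $k\to\infty$ through records, and write $\Delta=\Delta_k$. By \eqref{Kbound}, $0\le\Lambda_k(\Delta)\le J\sum_{l\ge k}\Delta_l\to0$. By \eqref{F}, \eqref{f} and \eqref{zeta}, the equation $f_k(\Delta)=0$ implies
\[
\sum_{j=1}^\mu\binom{\mu}{j}(1+\Lambda_k(\Delta))^{\mu-j}\,\z_\infty(\ell_\Delta^j)=O(1).
\]
Suppose that one of the Laurent polynomials $\z_\infty(\ell_\tau^j)$, $j\ge1$, is nonzero, and take the largest such $j$. By Prop.~III.3, its term has modulus at least $c\Delta^{-(j-1)\alpha-1}$, while everything else is $O(\Delta^{-(j-1)\alpha})$. This is impossible.

Thus $\z_\infty$ annihilates all the generators of $W$ except $1$. Those generators are homogeneous of positive degree, so $\z_\infty$ is a nonzero multiple of evaluation at $X=\mathbf 0$. Now \eqref{f} and \eqref{zeta} give $F_\nu(\Delta,\p_k)=o(\ep_k^T)$. Since $\Lambda_k(\Delta)\ge0$, it follows that $G_\nu(\ep_k,\y_k)\le2\ep_k^T$ at large records. By Prop.~III.2, $\nu\in\cS$.

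{\em ii)} Take a trial sequence \eqref{trial} and put $\Delta_k=\ep_k^{1/\alpha}$. Then $\Delta_{k+1}\le2\Delta_k^2$, and for small $\ep_0$ every index is a record. Let $\z_\infty$ be evaluation at $\mathbf 0$, and define $\z_k\neq\mathbf 0$ by \eqref{product}.

{\em Step 1 (solving the equations).} In the sum $\Lambda_k(\Delta_k)$, the term $l=k$ is zero. For $1\le j\le T$, \eqref{tube} gives $\Delta_{k+j}-\Delta_k^{2^j}=O(\ep_k|\log\ep_k|)$. The factor $\Psi$ in \eqref{Kbound} then makes the term $l=k+j$ of size $o(\ep_k^T)$. The remaining terms add up to at most $J\sum_{j>T}\ep_{k+j}/\ep_k=o(\ep_k^T)$. Hence
\[
f_k(\Delta_k)=G_\nu(\ep_k,\y_k)-\ep_k^T+o(\ep_k^T).
\]
For small $\ep_0$, Prop.~III.2 shows that this is negative when $\theta_k=0$ and positive when $\theta_k=1$. It is continuous in $\theta$ for the product topology, because each $\Delta_l$ is continuous and \eqref{product} converges uniformly. For each $j$, set $\theta_l=0$ for $l>j$ and apply the Poincar\'e--Miranda theorem. This gives a point where $f_k(\Delta_k)=0$ for all $k\le j$. By compactness of $[0,1]^\N$, some $\theta$ satisfies all the equations. It defines a summable orbit.

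{\em Step 2 (there is no earlier zero).} Fix $k$, write $\Delta=\Delta_k$, and for $0<\tau<\Delta$ put
\[
\psi=(\Delta/\tau)^\alpha\Delta^{\kappa-1}(\Delta-\tau).
\]
The following estimates are also uniform in $\tau$. It is first shown that
\begin{equation}\label{increase}
\Lambda_k(\Delta)-\Lambda_k(\tau)\ge c\psi .
\end{equation}
The term $l=k$ contributes $-K(\tau,\Delta)\ge2^{1-\kappa}\psi$. This follows by keeping only $i=1$ in \eqref{K} and using $\Delta-\tau^{2^j}\ge\Delta/2$. For the terms $l>k$ there are two cases.
\begin{itemize}
\item $\tau\ge\Delta/2$: On $[\Delta/2,\Delta]$, their sum has derivative $O(\Delta^{-\alpha-1}\sum_{l>k}\Delta_l^\alpha)=O(\Delta^{\alpha-1})$. Since $\alpha>\kappa$, they contribute $o(\psi)$.
\item $\tau<\Delta/2$: Here $\psi\ge\Delta^\kappa/2$, and each $K(\Delta,\Delta_l)$ is nonnegative. If $\Delta_l\ge\tau$ then $K(\tau,\Delta_l)\le0$. Otherwise \eqref{Kbound} gives $K(\tau,\Delta_l)\le J\Delta_l(2\Delta^2)^{\kappa-1}$. The total loss is $O(\Delta^{2\kappa})=o(\psi)$.
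\end{itemize}
This proves \eqref{increase}.

Since $\mu$ is odd, $(a^\mu-b^\mu)/(a-b)\ge c(|a|+|b|)^{\mu-1}$ for real $a\ne b$. Apply this with $a=1+\Lambda_k(\Delta)\ge1$ and $b=1+\Lambda_k(\tau)$, noting that $|a|+|b|\ge\max(1,a-b)$. The result is
\[
(1+\Lambda_k(\Delta))^\mu-(1+\Lambda_k(\tau))^\mu\ge c(\psi+\psi^\mu).
\]
Between $\tau$ and $\Delta$, the term $G_\nu(\tau^\alpha,\y_k)-\tau^{\alpha T}$ changes by $O(\Delta^{\alpha-1}(\Delta-\tau))=o(\psi)$. If $\tau\ge\Delta/2$, the derivative bound in \eqref{zeta} shows that $\zeta_k$ changes by $o(\psi)$. If $\tau<\Delta/2$, the bound on its values shows that it changes by $o(\psi^\mu)$. Since $f_k(\Delta)=0$, it follows for small $\ep_0$ that
\[
f_k(\tau)\le-c\Delta^{\kappa-1}(\Delta-\tau),\qquad 0<\tau<\Delta .
\]
Thus the orbit is proper. $\Box$

\section{Undecidability for reset control systems}

\subsection{A prescribed base system}

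In the next result, the plant and the compensator transfer function are both fixed. The only freedom left is the choice of compensator coordinates, which determines what a reset erases.

{\bf Proposition IV.1}: {\em There is an integer $n_0$ with the following property. Fix a first order plant with $C_pB_p\ne0$, and a proper transfer function $R_b(s)$ of McMillan degree $n_r\ge n_0$, both with rational coefficients. From $\nu\in\N$ one can compute a rational partial reset compensator $R_\nu$ such that:
\begin{itemize}
\item[i)] its base system is a minimal realization of $R_b$;
\item[ii)] the unforced loop has an observable base system, and so has well-posed reset instants;
\item[iii)] this loop has a Zeno solution if and only if $\nu\in\cS$.
\end{itemize}
Hence it is $\Pi^0_2$-hard to decide whether such a loop is Zeno-free, or equivalently whether all its solutions are defined on $[0,\infty)$.}

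{\bf Proof}: Use Section III with $\omega=1$, and put $n_0=n_zN$. The argument works equally for any other $\omega$, with the corresponding $n_0$.

Close the loop with any rational minimal realization of $R_b$, so that $n=n_r+1$. The pair $(A,C)$ is observable. Indeed, $e\equiv0$ forces the plant state and $v$ to vanish, and then $\x_r=\mathbf 0$ by minimality. The subspace $\mathcal N(C)$ is the compensator state space. Let $B$ be the vector on the plant axis with $CB=1$.

By observability, the numbers $CA^j\x$, $0\le j<n$, can be prescribed freely. Choose $E_0\in\Q^{n\times n_z}$ with $Ce^{A\tau}E_0=m^0_\nu(\tau)+O(\tau^N)$. Choose $E_1\in\Q^{n\times n_z}$ so that the $i$th entry of $Ce^{A\tau}E_1$ vanishes at $0$ to order exactly $iN$. This is possible since $n_zN\le n-1$. For $E=E_1$, the columns of
\begin{equation}\label{rank}
\begin{pmatrix}B&E&AE&\cdots&A^{N-1}E\end{pmatrix}
\end{equation}
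produce outputs with the distinct orders of vanishing $0,1,\dots,n_zN$. They are therefore independent. A maximal minor, viewed as a polynomial in $a$, shows that the same holds for $E=E_0+aE_1$ with all but finitely many $a$. Find such an integer $a$ by search.

Since \eqref{rank} has full column rank, there is $\Pi\in\Q^{n_z\times n}$ with
\[
\Pi B=\mathbf 0,\qquad \Pi A^jE=\frac{d^jM^0}{d\tau^j}(0)\quad(0\le j<N).
\]
In particular $\Pi E=I$; also $CE=m_\nu^0(0)=O$. As a new basis of the compensator state space, take the columns of $E$ followed by a rational basis of $\mathcal N(C)\cap\mathcal N(\Pi)$. Let $R_\nu$ reset the last $n_r-n_z$ coordinates. Then i) and ii) hold. In the old coordinates the reset map is $BC+E\Pi$, and every after-reset state has the form $E\z$. The return system
\begin{equation}\label{realized}
M(\tau)=\Pi e^{A\tau}E,\qquad m(\tau)=Ce^{A\tau}E
\end{equation}
satisfies the hypotheses of Prop.~III.4.

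Suppose that there is a Zeno solution. Its after-reset states $E\z_k$ are nonzero, since no reset follows the zero state. The vectors $\z_k$ and the reset intervals satisfy \eqref{orbit}, so $\nu\in\cS$.

Conversely, let $\nu\in\cS$. Take a proper summable orbit and start the loop at $E\z_0$. From $E\z_k$, the error is negative for a time $\Delta_k$, and then reaches zero with positive slope. The reset map sends the state reached to $E\z_{k+1}$. This is an actual jump, since otherwise the error would become positive, whereas it is negative after $E\z_{k+1}$. So the numbers $\Delta_0+\dots+\Delta_k$ are the reset instants, and the solution is Zeno. $\Box$

For example, consider any sufficient condition for Zeno-freeness that an algorithm can confirm, such as feasibility at some level of a computable hierarchy of matrix inequalities or sums of squares. It must fail on some Zeno-free realization of $R_b$. Likewise, every such sufficient condition for the existence of a Zeno solution misses some realization that has one.

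Stability does not remove the obstruction, since $R_b$ may be chosen to stabilize the plant. If the plant and $R_b$ are allowed to vary, one can even require $A+A^\top<0$. Indeed, replacing $A_p$ and $A_r$ by $A_p-aI$ and $A_r-aI$ multiplies every solution by $e^{-at}$, and leaves its reset instants unchanged. Tangential crossings are not the cause either: the constructed solution has $\dot e(t_k^-)\neq0$ at every reset.

\subsection{Plants of relative degree one with exogenous inputs}

{\bf Proposition IV.2}: {\em Fix a plant of any order with $C_pB_p\ne0$, and any exosystems, all with rational data. There is a compensator order for which it is $\Pi^0_2$-hard to decide whether a rational reset compensator of that order gives a Zeno-free loop. This holds even among loops with well-posed reset instants. Cancellations between compensator and plant are allowed.}

{\bf Proof}: Let $P(s)$ be the plant transfer function. Fix a rational realization of the proper filter $Q(s)=1/(sP(s))$, and let $\bar n$ be the total order of the filter, the plant and the exosystems. Apply the construction of Prop.~IV.1, with $\omega=\bar n+1$, to the plant $1/s$ and some fixed $R_b$ of large enough order. Keep the notation $A,B,C,E,m$ for that integrator loop. Then $m(\tau)=O(\tau^{\bar n+1})$. The new compensator is $R_\nu$ followed by $Q$, whose states are not reset.

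Let $\tilde v$ be the output of $R_\nu$. The transfer function from $\tilde v$ to $e$ is $-1/s$. So $\dot e=-\tilde v+\varphi$, where $\varphi$ is a free response determined by the initial states of the filter, the plant and the exosystems. It solves a linear equation of order $\bar n$ with constant coefficients. Thus either $\varphi\equiv0$, or all its zeros have order less than $\bar n$.

The error and the state of $R_\nu$ evolve as the integrator loop with the added input $B\varphi$. If their value at time $t$ is $E\z$, then along the base flow
\begin{equation}\label{forced}
e(t+\tau)=m(\tau)\z+\int_0^\tau Ce^{A(\tau-s)}B\,\varphi(t+s)\,ds,\qquad CB=1 .
\end{equation}

Start the base flow of the new loop in $\mathcal F_{RU}$. Then \eqref{forced} applies and vanishes identically. If $\varphi\not\equiv0$, the integral vanishes at $\tau=0$ to order at most $\bar n$, so it cannot cancel the first term. Hence $\varphi\equiv0$, and $\z=\mathbf 0$ by observability. The state of $R_\nu$ then stays zero. So $\mathcal F_{RU}$ is invariant, and the reset instants are well-posed.

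Now suppose that a Zeno solution has $\varphi\not\equiv0$. Just before $t_\infty$, $\varphi$ has constant sign and $|\varphi(t)|\ge c(t_\infty-t)^{\bar n-1}$. Take $t=t_k$ and $\tau=\Delta_k=t_{k+1}-t_k$ in \eqref{forced}, with $k$ large. The kernel is at least $1/2$, so the integral has modulus at least $c\Delta_k^{\bar n}$. The first term is $O(\Delta_k^{\bar n+1})$, since the solution is bounded. This contradicts $e(t_{k+1})=0$.

Every Zeno solution therefore has $\varphi\equiv0$, and gives a Zeno solution of the integrator loop. Hence $\nu\in\cS$. Conversely, if $\nu\in\cS$, the Zeno solution of Prop.~IV.1 is reproduced by starting the filter, the plant and the exosystems at rest. $\Box$

\section{Conclusions}

Well-posedness of reset instants can be checked by linear algebra \cite{source}, and full reset and right reset loops have no Zeno solutions. For general partial reset, existence of all solutions on $[0,\infty)$ is a $\Pi^0_2$-hard property. This is so in fixed dimension, for a fixed first order plant and a fixed compensator transfer function of high enough order. A necessary and sufficient algorithmic test is therefore possible only for a restricted class of systems.

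The constant $n_0$ given by the proof is very large, and no lower bound is claimed for the orders used in practice. The construction does not cover plants of relative degree two or more, compensators with one reset state, or the series compensators of \cite[Sec.~III.D]{source}. The exact degree of unsolvability also remains open.

\appendix

A {\em counter machine} has finitely many control states, $n_c$ counters with values in $\N$, and finitely many transitions $\pi=(q,Z,\mathbf a,q')$, where $Z\subset\{1,\dots,n_c\}$ and $\mathbf a\in\Z^{n_c}$. The transition takes $(q,\mathbf c)$ to $(q',\mathbf c+\mathbf a)$, provided that $c_i=0$ for $i\in Z$ and $\mathbf c+\mathbf a\ge\mathbf 0$. A machine is {\em immortal} if some configuration starts an infinite run. The restarting device in the next proof is standard in work on mortality; see \cite{blondel,kurtz}.

{\bf Proposition A.1}: {\em There are counter machines $\mathfrak M_\nu$, identical except for one entry of one vector $\mathbf a$ that equals $\nu$, such that $\mathfrak M_\nu$ is immortal if and only if $\nu\in\cS$.}

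{\bf Proof}: By \cite{minsky}, the program $U$ defining $\cS$ can be taken to be a deterministic counter machine started with counters $(\nu,j,0,\dots,0)$. Add counters $j,b,t$ and a scratch counter, which is used for copying. The machine $\mathfrak M_\nu$ repeats these stages:
\begin{enumerate}
\item Empty the scratch counter, $t$, and the counters of $U$.
\item Add $\nu$ to the first counter of $U$, and copy $j$ to the second.
\item Increase $b$ by one, and copy it to $t$.
\item Run $U$ from its initial state for $t$ steps, and stop permanently if $U$ halts.
\end{enumerate}
Each inner loop counts down a counter. So an infinite run, from any configuration, begins stage 1 infinitely often. At these moments $j$ always has the same value, and $b$ increases. Hence $U$ does not halt on $(\nu,j)$. Conversely, such a $j$ gives an infinite run. $\Box$

{\bf Proof of Proposition III.1}: Number the control states of $\mathfrak M_\nu$ by integers $q\ge2$. Encode $(q,\mathbf c)$ by the block
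\[
\bigl(q,\underbrace{1,\dots,1}_{n_c},\sqrt{2c_1+1},\dots,\sqrt{2c_{n_c}+1}\bigr)
\]
of length $\lambda=2n_c+1$. For each transition $\pi=(q,Z,\mathbf a,q')$, let
\begin{align*}
h_\pi={}&(\xi_0-q)^2+(\xi_\lambda-q')^2+\sum_{i=1}^{n_c}(\xi_i-1)^2\\
&+\sum_{i=1}^{n_c}\bigl(\xi_{\lambda+n_c+i}^2-\xi_{n_c+i}^2-2a_i\bigr)^2+\sum_{i\in Z}\bigl(\xi_{n_c+i}^2-1\bigr)^2 .
\end{align*}
Let $\mathcal V\subset\Z$ consist of $0$ and of the numbers $q'^2-q^2$ and $2a_i$, over all transitions. Put $L=3\lambda$ and
\begin{equation}\label{g}
g_\nu=\prod_{j=0}^{\lambda-1}\prod_\pi h_\pi[\xi]_j+\prod_{v\in\mathcal V}(\xi_\lambda^2-\xi_0^2-v)^2 .
\end{equation}
This polynomial is nonnegative, and its degree is bounded independently of $\nu$.

{\em i)} Call $k$ {\em marked} if $h_\pi[\xi]_k\le K_02^{-\beta k}$ for some $\pi$. Here $1/\beta$ is the number of factors in the first product of \eqref{g}. For a large enough constant $K_0$, any $\lambda$ consecutive indices include a marked one.

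Two large marked indices $k<k'$ differ by at least $\lambda$. Indeed, if $k'-k\le n_c$, then $\xi_{k'}$ would be close both to $1$ and to a control state. If $n_c<k'-k<\lambda$, the same would hold for $\xi_{k+\lambda}$. So the large marked indices form a progression $k_0+i\lambda$. Let $\pi_i$ be corresponding transitions, with vectors $\mathbf a^{(i)}$. For large $i$, the target state of $\pi_i$ is the source state of $\pi_{i+1}$.

Read real counter vectors $\mathbf c^{(i)}$ from these blocks by means of $\xi^2=2c+1$. Their entries are at least $-1/2$, and the errors $\mathbf c^{(i+1)}-\mathbf c^{(i)}-\mathbf a^{(i)}$ are absolutely summable. Hence there are vectors $\tilde{\mathbf c}^{(i)}$ with
\[
\tilde{\mathbf c}^{(i+1)}=\tilde{\mathbf c}^{(i)}+\mathbf a^{(i)},\qquad \tilde{\mathbf c}^{(i)}-\mathbf c^{(i)}\to\mathbf 0 .
\]
For large $i$, their entries exceed $-1$. Each entry stays in one coset of $\Z$, and its values at the zero tests tend to $0$. So these values are eventually exactly $0$. Rounding all entries up now gives an infinite run, and $\nu\in\cS$ by Prop.~A.1.

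{\em ii)} Let $\bar\xi$ concatenate the blocks of an infinite run. Counters grow at most linearly, so $1\le\bar\xi_k=O(k+1)$. Any $\lambda$ consecutive indices include the start of a block, so the first product in \eqref{g} vanishes at every shift of $\bar\xi$. The second vanishes because $v_k=\bar\xi_{k+\lambda}^2-\bar\xi_k^2\in\mathcal V$. For $\xi=\bar\xi+\eta$,
\[
\xi_{k+\lambda}^2-\xi_k^2-v_k=(2\bar\xi_{k+\lambda}+\eta_{k+\lambda})\eta_{k+\lambda}-(2\bar\xi_k+\eta_k)\eta_k .
\]
Under the stated bounds on $\eta$, with $c$ small, this lies in $[-1/2,-\eta_k]$. Since $\mathcal V$ consists of integers, every other factor of the second product is at least $1/4$. Thus $g_\nu[\xi]_k\ge4^{1-|\mathcal V|}\eta_k^2$. $\Box$

\end{document}
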